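\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rdk}{\mathbb{R}^{d\times k}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Initializing BalLOT without looking at the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BalLOT is a variant of Lloyd's algorithm that enforces equal cluster sizes by optimal transport.
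We ask whether its initializations can be fixed once and for all, so that every data set with $k$ well-separated clusters in $\R^d$ is recovered in one step from at least one of them.
They can.
In the plane, the least number of initializations is exactly $k$: the regular $k$-gons that partition the $k^2$th roots of unity recover all unit-ball clusters of separation at least $\Delta$ if and only if $\Delta>2\csc(\pi/k^2)$.
In general, $d(k-1)$ generic initializations suffice, and $(d-1)(k-1)$ initializations never do.
We also show that finitely many suffice for every $\Delta>2$, and that the separation at which polynomially many suffice is $k\sqrt d$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Given $x_1,\ldots,x_n\in\R^d$ and a divisor $k$ of $n$, the \textbf{balanced $k$-means problem} asks for a partition into $k$ parts of equal size with the least total within-part variance.
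Luo and Mixon~\cite{LM} analyze an alternating method for this problem, which they call BalLOT.
From centroids $\mu^t=[\mu^t_1\ \cdots\ \mu^t_k]\in\Rdk$, it computes
\begin{equation}\label{eq:ballot}
F^{t+1}\in\arg\min_{F\in\mathcal U_{n,k}}\sum_{i\in[n]}\sum_{j\in[k]}F_{ij}\|x_i-\mu_j^t\|^2,
\qquad
\mu_j^{t+1}:=k\sum_{i\in[n]}F^{t+1}_{ij}x_i,
\end{equation}
where $\mathcal U_{n,k}$ is the polytope of nonnegative matrices with row sums $1/n$ and column sums $1/k$.
The vertices of this polytope are the labeled balanced partitions~\cite[Appendix~A]{LM}.

We work in their \textit{balanced deterministic ball model}.
There are centers $c=[c_1\ \cdots\ c_k]\in\Rdk$, and the $a$th planted cluster consists of $n/k$ arbitrary points within distance $1$ of $c_a$.
The \textit{separation} is $\sep(c):=\min_{a\neq b}\|c_a-c_b\|$.
An initialization $\mu^0$ achieves \textit{one-step recovery} if the planted partition, suitably labeled, is the only choice for $F^1$.

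\subsection{Existing approaches}

Alternating methods are usually initialized from the data, for example by $k$-means++~\cite{AV}.
Luo and Mixon prove one-step recovery when $\mu^0$ is close to $c$, and they propose two initialization schemes.
For $k=2$, the endpoints of a diameter of the data work when the separation exceeds $2\sqrt2$ and each center is the mean of its cluster.
For general $k$, a coupon-collecting scheme that knows the separation works for random clusters of small variance.

For Lloyd's algorithm, reading the data is unavoidable.
Given finitely many initializations, translate the data far away in a generic direction, and each of them sends all of the points to one centroid.

\subsection{An oblivious approach}

BalLOT is different.
Because the marginals of $F$ are fixed, the assignment step maximizes $\sum_{i,j}F_{ij}\langle x_i,\mu_j\rangle$, so it ignores translations and dilations of $\mu$.
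Accordingly, the analysis of $k=2$ in~\cite{LM} uses only the direction of $\mu_1^0-\mu_2^0$.
On the line, any $k$ distinct centroids simply sort the data.
This suggests a question: \textit{can one list the initializations before seeing the data, and how long must the list be?}

\begin{definition}[universal list]
A finite list of matrices in $\Rdk$ is \textit{$\Delta$-universal} if, for every $n$ and every data set from the balanced deterministic ball model with separation at least $\Delta$, some member achieves one-step recovery.
It is \textit{universal} if it is $\Delta$-universal for some $\Delta$.
Let $N_\Delta(d,k)$ and $N(d,k)$ denote the least lengths of such lists.
\end{definition}

The distances between centers may span arbitrarily many scales, so compactness alone does not show that universal lists exist.
When $\Delta>4$, a successful run is recognized by its objective value.
Indeed, the objective is proportional to the sum of squared within-part distances, and the planted partition uses exactly the shortest ones.

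\subsection{Related work}

We are not aware of earlier work on this question, but it touches three known problems.

The first is to order a point cloud in a stable way.
Dym, Lawrence and Siegel~\cite{DLS} show that for $d(k-1)$ generic directions, any $k$ distinct points have distinct projections onto at least one of them.\footnote{This is the count in their Table~1. Their Section~4.1 prints it as $k(d-1)$, which is too small: three pairwise nonparallel directions in the plane are the side normals of a triangle.}
In our language, this concerns collinear initializations and noiseless clusters.
The sufficiency half of Theorem~\ref{thm:count}(b) extends their result by a dimension count.
Theorem~\ref{thm:plane} lowers the count in the plane from $2k-2$ to the optimal $k$.

The second is the Schwarz genus of configuration space, that is, the least number of open sets of unordered configurations that cover the space and each admit a continuous ordering.
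It equals $(d-1)(k-1)+1$ when $k$ is a prime power~\cite{Vas,BLZ}, but it can be smaller otherwise, as for $d=2$ and $k=6$~\cite{DPS}; see~\cite{genus} for recent progress.
Our lower bound holds for every $k$, because it uses the convexity of one-step basins.

The third is to count optimal matchings between two planar point sets as one of them rotates.
Bhattacharjee, Campbell and Shome~\cite{BCS} recently proved the sharp bound $k(k-1)$, which we use.
Their theorem counts exact ties between matchings, whereas clustering requires control of the distance to a tie.
Lemma~\ref{lem:margin} provides this with the sharp constant.

Table~\ref{table} compares the resulting guarantees with those of~\cite{LM}.

\begin{table}[t]
\centering
\small
\begin{tabular}{lllll}\hline
Initialization & Starts & Separation & Setting & Reference\\\hline\hline
diameter & $1$ & $\Delta>2\sqrt2$ & $k=2$, centered & \cite{LM}\\
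coupon collecting & $1$ & $\Delta>2$ & random, low variance & \cite{LM}\\\hline
regular polygons & $k$ & $\Delta>2\csc(\pi/k^2)$ & $d=2$ & Theorem~\ref{thm:plane}\\
generic & $d(k-1)$ & large enough & any & Theorem~\ref{thm:count}(b)\\
projection trees & $O(dk\log k)$ & $\Delta\geq12\sqrt d\,k\log k$ & any & Theorem~\ref{thm:tradeoff}(b)\\
spanning trees & finitely many & $\Delta>2$ & any & Theorem~\ref{thm:tradeoff}(c)\\\hline
\end{tabular}
\caption{One-step recovery guarantees for BalLOT. Only the first two schemes read the data.}
\label{table}
\end{table}

\subsection{Contributions and roadmap}

Section~\ref{sec:results} states our results.
Subsection~\ref{sec:plane} gives an explicit planar list with its exact threshold (Theorem~\ref{thm:plane}).
Subsection~\ref{sec:count} bounds the length of universal lists in every dimension (Theorem~\ref{thm:count}) and extends the lower bound to several iterations when $k$ is a prime power (Theorem~\ref{thm:steps}).
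Subsection~\ref{sec:tradeoff} trades length against separation (Theorem~\ref{thm:tradeoff}).
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} records what remains open.
Throughout, $d,k\geq2$, logarithms are natural, and $C$ denotes an absolute constant that may change between uses.

\section{Main results}\label{sec:results}

\subsection{Regular polygons in the plane}\label{sec:plane}

Identify $\R^2$ with $\C$, and split the $k^2$th roots of unity into $k$ regular $k$-gons.

\begin{theorem}\label{thm:plane}
Put $\zeta:=e^{2\pi\ii/k^2}$, and for $\ell=0,\ldots,k-1$, let $\mu^{(\ell)}$ have columns $\zeta^{\ell+kj}$, $j=0,\ldots,k-1$.
This list is $\Delta$-universal if and only if
\[
\Delta>2\csc(\pi/k^2).
\]
\end{theorem}

For $k=2$, the list consists of the two coordinate directions, and the threshold is $2\sqrt2$.
In the plane, this matches the guarantee for diameter initialization without reading the data or requiring centered clusters.
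We prove Theorem~\ref{thm:plane} in Subsection~\ref{sec:proof-plane}.

\subsection{The number of initializations}\label{sec:count}

\begin{theorem}\label{thm:count}\
\begin{itemize}
\item[(a)] Every universal list has at least $(d-1)(k-1)+1$ members.
\item[(b)] Lebesgue-almost every list of length $N$ is universal if and only if $N\geq d(k-1)$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:plane}, this gives the following.

\begin{corollary}
We have $N(2,k)=k$ and $N(d,2)=d$. In general, $(d-1)(k-1)<N(d,k)\leq d(k-1)$.
\end{corollary}

Thus, the regular polygons are as few as possible, and about half as many as a generic list requires.
One might hope to get by with a shorter list by running BalLOT for longer.
For prime powers, no fixed number of iterations allows this, even for random data.

\begin{theorem}\label{thm:steps}
Let $k$ be a prime power.
Fix $\Delta>2$, $t\geq1$, and at most $(d-1)(k-1)$ initializations, each with distinct columns.
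There are centers of separation $\Delta$ with the following property.
If $n/k$ points are drawn independently and uniformly from each unit ball, then almost surely as $n\to\infty$, every run has a planted cluster that sends at most a $\frac12+o(1)$ fraction of its mass to any one label at step $t$.
\end{theorem}

Both theorems are proved in Subsection~\ref{sec:proof-count}.

\subsection{Trading length for separation}\label{sec:tradeoff}

Theorem~\ref{thm:count} does not say how much separation a list needs.
The next result does.

\begin{theorem}\label{thm:tradeoff}
Let $\Delta>2$, and put $\varepsilon:=1-2/\Delta$.
\begin{itemize}
\item[(a)] $\displaystyle\log N_\Delta(d,k)\geq\frac k4\max\bigg\{\frac{\sqrt d}{\Delta},\frac{d}{\Delta^2}\bigg\}$.
\item[(b)] If $\Delta\geq12\sqrt d\,k\log k$, then $N_\Delta(d,k)\leq Cdk\log k$.
\item[(c)] $\displaystyle\log N_\Delta(d,k)\leq Ck\bigg(\frac d{\Delta^2}+\log k\bigg)\log\frac k\varepsilon+C\log d$.
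\end{itemize}
\end{theorem}

By (a), a list of length polynomial in $dk$ needs separation $\Omega(k\sqrt d/\log(dk))$.
The list in (b) is therefore optimal up to logarithmic factors in both length and separation.
By (c), a finite list exists for every $\Delta>2$, while none can exist for $\Delta=2$, where clusters may share a point.
Finally, (a) and (c) determine $\log N_\Delta(d,k)$ up to a factor $O(\log k)$ whenever $3\leq\Delta\leq\sqrt{d/\log(dk)}$.
Subsection~\ref{sec:proof-tradeoff} contains the proof.

\section{Proofs}\label{sec:proofs}

\subsection{Reduction to matchings}

A \textit{configuration} is a matrix $y\in\Rdk$, and $\Conf$ denotes the set of those with distinct columns.
We measure the distance between configurations by $\max_a\|y_a-y'_a\|$.
Given an initialization $\mu$, the \textit{score} of a matching $\sigma\in S_k$ is
\[
s_\sigma(y):=\sum_{j\in[k]}\langle y_{\sigma(j)},\mu_j\rangle .
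\]
Let $K_{\mu,\sigma}$ be the set of $y$ for which $\sigma$ is the unique matching of largest score.
This is an open convex cone contained in $\Conf$.
The remaining configurations are \textit{tied}, and they form a finite union $T_\mu$ of polyhedral cones.
We say that $\mu$ \textit{resolves} $c$ if $\dist(c,T_\mu)>1$.

\begin{lemma}\label{lem:reduce}\
\begin{itemize}
\item[(a)] A list is $\Delta$-universal if and only if every $c$ with $\sep(c)\geq\Delta$ is resolved by some member.
\item[(b)] A list is universal if and only if no $y\in\Conf$ is tied for every member.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), suppose $\mu$ resolves $c$.
The closed unit ball about $c$ is connected, so it lies in a single $K_{\mu,\sigma}$.
A labeled balanced partition defines a regular bipartite multigraph between planted clusters and labels, with one edge per data point.
By K\H{o}nig's theorem, this multigraph splits into perfect matchings.
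Each of them consists of a configuration within distance $1$ of $c$ and a matching of that configuration.
If one of these matchings differs from $\sigma$, replacing it by $\sigma$ strictly improves the objective.
Hence the planted partition, labeled by $\sigma$, is the only optimal vertex of $\mathcal U_{n,k}$, and so the only minimizer.

Conversely, suppose no member resolves $c$.
For each member $\mu$, choose $y^\mu\in T_\mu$ within distance $1$ of $c$, and let the $a$th cluster consist of the points $y^\mu_a$.
No labeling of the planted partition is the unique minimizer for $\mu$, since the points of $y^\mu$ can be rematched at no extra cost.

For (b), if $y\in\Conf$ is tied for every member, then so are its dilations, and the list is not universal.
Suppose instead that there is no such $y$.
Hoffman's bound~\cite{Hof} states that for polyhedral cones $P_1,\ldots,P_N$, there is $H$ such that $\dist(c,\bigcap_\ell P_\ell)\leq H\max_\ell\dist(c,P_\ell)$ for all $c$.
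Take the largest $H$ over the finitely many choices of one cone from each $T_\mu$.
If no member resolves $c$, then $c$ is within distance $H$ of a configuration with a repeated column, so $\sep(c)\leq2H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}\label{sec:proof-plane}

Fix $\mu\in\C^k$ with distinct entries.
Our first lemma says that, among all motions that are $1$-Lipschitz on the configuration, rigid rotation breaks a tie fastest.

\begin{lemma}\label{lem:flux}
Suppose $y\in\Conf$ has exactly two optimal matchings, $\id$ and $\tau$.
Define the complex linear form
\[
Z(v):=\sum_{j\in[k]}(v_{\tau(j)}-v_j)\overline{\mu_j},
\qquad\text{so that}\qquad
\re Z=s_\tau-s_{\id}.
\]
If $|v_a-v_b|\leq|y_a-y_b|$ for all $a,b$, then $|Z(v)|\leq|Z(y)|$.
In particular, $Z(y)\neq0$.
\end{lemma}

\begin{proof}
The last claim follows from the first, since $Z$ is not identically zero and every small $v$ is admissible.

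Each cycle of $\tau$ is by itself an optimal matching, so $\tau$ has only one nontrivial cycle.
If it is a transposition $(a\ b)$, then $|Z(v)|=|v_a-v_b||\mu_a-\mu_b|$, and we are done.
Assume the cycle has length at least $3$.

Strict complementarity~\cite{GT} states that a solvable linear program has an optimal dual solution whose tight constraints correspond exactly to the variables that are positive in some primal optimum.
For the assignment problem, this gives a convex function
\[
\phi(z):=\max_{j\in[k]}\big(\langle z,\mu_j\rangle-\psi_j\big)
\]
whose active indices at $y_a$ are exactly $a$ and $\tau^{-1}(a)$.
For $j$ in the cycle, $j$ is active at both ends of the segment $[y_j,y_{\tau(j)}]$, and hence along it.
An index that is active at an interior point of this segment must then be active at both ends.
Since $\tau^{-1}(j)\neq\tau(j)$, that index is $j$.
The open segments are therefore pairwise disjoint and contain no vertex of the cycle.
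So the segments form a simple closed polygon $\Gamma$, which bounds a region $\Omega$.

Let $f\colon\R^2\to\R$ be smooth and convex, and let $V\colon\R^2\to\R^2$ be smooth and $1$-Lipschitz.
Green's theorem gives
\[
\oint_\Gamma\langle\nabla f,dV\rangle
=\pm\int_\Omega\big(\langle\partial_1\nabla f,\partial_2V\rangle-\langle\partial_2\nabla f,\partial_1V\rangle\big).
\]
The integrand does not depend on the choice of oriented orthonormal frame.
In an eigenframe $e_1,e_2=\ii e_1$ of $\nabla^2f$ with eigenvalues $\lambda_1,\lambda_2\geq0$, it equals
$\lambda_1\langle e_1,\partial_2V\rangle-\lambda_2\langle e_2,\partial_1V\rangle$.
This is at most $\lambda_1+\lambda_2$ in absolute value, and it equals $\lambda_1+\lambda_2$ for the map $z\mapsto-\ii z$.
Thus,
\begin{equation}\label{eq:green}
\bigg|\oint_\Gamma\langle\nabla f,dV\rangle\bigg|\leq\bigg|\oint_\Gamma\langle\nabla f,-\ii\,dz\rangle\bigg|.
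\end{equation}
Let $f$ run through mollifications of $\phi$.
Their gradients are uniformly bounded and converge to $\mu_j$ on the $j$th open segment, so \eqref{eq:green} yields
\[
\bigg|\sum_{j}\big\langle V(y_{\tau(j)})-V(y_j),\mu_j\big\rangle\bigg|\leq|\re Z(-\ii y)|\leq|Z(y)|.
\]
Mollifying $V$ extends this to every $1$-Lipschitz $V$.
By Kirszbraun's extension theorem~\cite{Kir}, some such $V$ satisfies $V(y_a)=v_a$ for all $a$.
Hence $|\re Z(v)|\leq|Z(y)|$.
To finish, apply this to every unimodular multiple of $v$.
\end{proof}

We can now convert stability under rotation into stability under every perturbation.
For $k=2$, this is the planar case of the condition $\Delta\cos\theta>2$ from~\cite{LM}.

\begin{lemma}\label{lem:margin}
Let $0<\alpha\leq\pi/2$.
If $e^{\ii\theta}c\notin T_\mu$ whenever $|\theta|<\alpha$, then $\dist(c,T_\mu)\geq\frac12\sep(c)\sin\alpha$.
\end{lemma}

\begin{proof}
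After relabeling, $e^{\ii\theta}c\in K_{\mu,\id}$ for $|\theta|<\alpha$.
Suppose the open ball of radius $\frac12\sep(c)\sin\alpha$ about $c$ meets $T_\mu$.
The linear forms $s_\sigma$ are distinct, so $\id$ is suboptimal on a nonempty open subset of this ball.
The permutations of $\mu$ lie on a sphere, so no three are collinear, and three scores can agree only on finitely many subspaces of codimension $2$.
The segment from $c$ to a generic point of our open subset therefore first meets $T_\mu$ at a point $y$ with exactly two optimal matchings, $\id$ and $\tau$.
Write
\[
y=c+tv,\qquad\max_a|v_a|=\tfrac12\sep(c),\qquad0<t<\sin\alpha .
\]
Then $|v_a-v_b|\leq|c_a-c_b|$ for all $a,b$, and in particular, $y\in\Conf$.

We use the identity
\[
|p+tq|^2-|tp+q|^2=(1-t^2)\big(|p|^2-|q|^2\big),\qquad p,q\in\C,
\]
twice.
With $p=c_a-c_b$ and $q=v_a-v_b$, it shows that $tc+v$ is admissible in Lemma~\ref{lem:flux}, so
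\[
|tZ(c)+Z(v)|\leq|Z(c)+tZ(v)|.
\]
With $p=Z(c)$ and $q=Z(v)$, it then shows that $|Z(v)|\leq|Z(c)|$.
Since $Z(y)\neq0$, this forces $Z(c)\neq0$.
Finally, $\re(e^{\ii\theta}Z(c))<0$ for $|\theta|<\alpha$, so $\re Z(c)\leq-|Z(c)|\sin\alpha$.
We reach the contradiction
\[
0=\re Z(y)\leq-|Z(c)|\sin\alpha+t|Z(v)|\leq(t-\sin\alpha)|Z(c)|<0.\qedhere
\]
\end{proof}

\begin{fact}[Theorem~2 in~\cite{BCS}]\label{fact:bcs}
For all $c,\mu\in\C^k$, the convex hull of $\{\sum_jc_{\sigma(j)}\overline{\mu_j}:\sigma\in S_k\}$ has at most $k(k-1)$ vertices.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We begin with sufficiency.
Put $\mu:=\mu^{(0)}$.
For generic $c$, the $k!$ numbers in Fact~\ref{fact:bcs} are distinct.
Then $e^{\ii\theta}c$ is tied only if $e^{-\ii\theta}$ is an outer edge normal of their convex hull, which happens for at most $k(k-1)$ angles modulo $2\pi$.
Since $\mu$ is a regular $k$-gon, this set of angles is $2\pi/k$-periodic, so it has at most $k-1$ elements modulo $2\pi/k$.

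The $k$ open intervals of radius $\pi/k^2$ about the angles $-2\pi\ell/k^2$ are disjoint modulo $2\pi/k$, so one of them contains no tie.
Lemma~\ref{lem:margin} then gives
\[
\max_\ell\dist(c,T_{\mu^{(\ell)}})=\max_\ell\dist(\zeta^{-\ell}c,T_\mu)\geq\tfrac12\sep(c)\sin(\pi/k^2).
\]
By continuity, this holds for every $c$, and Lemma~\ref{lem:reduce}(a) applies.

For necessity, put $\Delta^*:=2\csc(\pi/k^2)$ and $Q_{m,\ell}:=\{\zeta^{\ell+kj}:m\leq j<k\}$.
We show by downward induction on $m\in\{0,\ldots,k-2\}$ that some configuration of $k-m$ points with separation $\Delta^*$ is resolved by none of $Q_{m,m},\ldots,Q_{m,k-1}$.
The case $m=0$ finishes the proof.

For $m=k-2$, the two initializations are chords whose directions differ by $2\pi/k^2$.
Take two points whose difference has length $\Delta^*$ and is perpendicular to the direction halfway between the chords.
Its projection onto either chord has length $\Delta^*\sin(\pi/k^2)=2$, so moving each point by $1$ creates a tie.

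Now suppose $c$ works for $m+1$, and let $w$ be the unit vector halfway between $p:=\zeta^{m+km}$ and $q:=\zeta^{m+k(m+1)}$.
On $Q_{m,m}$, the maximizers of $\langle w,\cdot\rangle$ are $p$ and $q$.
On $Q_{m,\ell}$ with $\ell>m$, the only maximizer is $\zeta^{\ell+km}$, and deleting it leaves $Q_{m+1,\ell}$.
Append the point $(R+\ii h)w$ to $c$.
Since $p-q$ is a nonzero real multiple of $\ii w$, we may choose $h\in\R$, independently of $R$, so that the best matching with $Q_{m,m}$ that gives the new point to $p$ has the same score as the best one that gives it to $q$.

For large $R$, every optimal matching gives the new point to a maximizer of $\langle w,\cdot\rangle$, even if the old points move by up to $1$.
So the new configuration is tied for $Q_{m,m}$, and for $\ell>m$, each tie for $Q_{m+1,\ell}$ within distance $1$ of $c$ extends to a tie for $Q_{m,\ell}$.
The separation is still $\Delta^*$.
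\end{proof}

\subsection{Proofs of Theorems~\ref{thm:count} and~\ref{thm:steps}}\label{sec:proof-count}

We need two facts about configuration space.

\begin{fact}[\cite{Coh}]\label{fact:cohen}
The integral cohomology of $\Conf$ is nonzero in degree $(d-1)(k-1)$.
\end{fact}

\begin{fact}[\cite{BZ}]\label{fact:bz}
Let $\mathbb S$ be the unit sphere in the space of $(d-1)\times k$ matrices whose columns sum to zero, with $S_k$ permuting the columns.
If $k$ is a prime power, then there is no continuous $S_k$-equivariant map $\Conf\to\mathbb S$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For (a), take a universal list of length $N$.
By Lemma~\ref{lem:reduce}(b), the sets $K_{\mu,\sigma}$ cover $\Conf$.
They are open and convex, so by the nerve theorem~\cite[Corollary~4G.3]{Hat}, $\Conf$ is homotopy equivalent to the nerve of this cover.
Sets with the same $\mu$ are disjoint, so the nerve has dimension at most $N-1$.
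Fact~\ref{fact:cohen} gives $N-1\geq(d-1)(k-1)$.

For (b), ties are invariant under translation, so we work in the space $\{y:y_k=0\}$ of dimension $D:=d(k-1)$.
Suppose $N\geq D$.
Fix matchings $\sigma_\ell\neq\tau_\ell$ for $\ell\in[N]$.
For each $y\in\Conf$, equality of the scores of $\sigma_\ell$ and $\tau_\ell$ confines the $\ell$th member of the list to a hyperplane.
The pairs consisting of a Euclidean unit vector $y\in\Conf$ and a list satisfying all $N$ equalities thus form a manifold of dimension
\[
(D-1)+N(dk-1)<Ndk .
\]
Its projection to the space of lists has measure zero.
By Lemma~\ref{lem:reduce}(b), every list that is not universal lies in one of these finitely many projections.

Now suppose $N<D$.
Choose $c\in\Conf$ such that no two of the vectors $c_a-c_b$ with $a<b$ are parallel.
Consider all linear forms $y\mapsto\langle y_a-y_b,u\rangle$, where $u\neq0$ is orthogonal to $c_a-c_b$ and to no other such difference.
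If they all vanish at $y$, then $y_a-y_b=\lambda_{ab}(c_a-c_b)$ for some scalars $\lambda_{ab}$.
Summing around triangles shows that these scalars agree.
So the common kernel is $\R c$, and we may select $N$ linearly independent forms, with vectors $u_1,\ldots,u_N$.

The initialization $[u_\ell\ \ 2u_\ell\ \cdots\ ku_\ell]$ sorts along $u_\ell$.
It has exactly two optimal matchings at $c$, and their score difference is the $\ell$th form, up to sign.
After any small perturbation of this list, the $N$ score differences remain independent, so they have a common zero near $c$.
This zero lies in $\Conf$, and all other matchings remain suboptimal there.
Hence a nonempty open set of lists fails to be universal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
For $c$ with $\sep(c)=\Delta$, let $P_c$ be the uniform distribution on the union of the $k$ balls.
If $\mu$ has distinct columns, the optimal plan from $P_c$ to the uniform distribution on these columns is unique, and it is given by a partition into convex polyhedra~\cite{AHA}.
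The new centroids lie in the interiors of these polyhedra, so they are distinct.
Thus, \eqref{eq:ballot} can be iterated on $P_c$.
Let $\Pi^\ell_{aj}(c)$ be the fraction of ball $a$ that receives label $j$ at step $t$ of run $\ell\in[N]$.

For weakly convergent marginals with uniformly bounded supports, limit points of optimal plans are optimal~\cite[Theorem~5.20]{Vil}.
By uniqueness and induction on $t$, the doubly stochastic matrix $\Pi^\ell(c)$ is continuous in $c$, and it is the almost sure limit of its empirical counterpart.
So it suffices to find $c$ for which every $\Pi^\ell(c)$ has a row with no entry above $1/2$.

Suppose there is none, and put
\[
\lambda_{\ell,\sigma}(c):=\max\Big\{0,\ \min_j\Pi^\ell_{\sigma(j)j}(c)-\tfrac12\Big\}.
\]
For each $c$, some of these numbers are positive, and at most one is positive for each $\ell$.
Normalizing them gives a point of the $N$-fold join of the discrete set $S_k$.
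After rescaling each configuration to have separation $\Delta$, we obtain a continuous equivariant map from $\Conf$ to this join.
The join is a free $S_k$-complex of dimension $N-1\leq\dim\mathbb S$, so it maps equivariantly to $\mathbb S$, by extending over one orbit of cells at a time.
This contradicts Fact~\ref{fact:bz}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{sec:proof-tradeoff}

We record two standard estimates.
If $w$ is uniform on the unit sphere of $\R^d$, $e$ is a unit vector, and $0<t<1$, then
\begin{equation}\label{eq:sphere}
\mathbb P\{|\langle w,e\rangle|\leq t\}\leq t\sqrt d,
\qquad
\mathbb P\{|\langle w,e\rangle|>t\}\leq\min\big\{e^{-4t\sqrt d/9},e^{-t^2d/4}\big\}.
\end{equation}
Indeed, $\beta:=\arcsin|\langle w,e\rangle|$ has density $\cos^{d-2}\beta/W$ on $[0,\pi/2]$, where the Wallis integral $W$ satisfies $1\leq W\sqrt d\leq9/4$.
So the first probability is at most $t$ for $d=2$, and at most $t/W$ for $d\geq3$.
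The density of $\beta$ is log-concave, so its hazard rate is at least $1/W$, and the second probability is at most $e^{-t/W}$.
It is also at most $(1-t^2)^{(d-1)/2}$, since $\langle w,e\rangle^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$ is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
Take a $\Delta$-universal list of length $N$.
Members with a repeated column resolve nothing, so discard them.
Choose a unit vector $u$ along which the columns of each member have distinct projections.
Put $q:=\lfloor k/2\rfloor$, draw independent uniform unit vectors $w_1,\ldots,w_q$, and let $c$ consist of the pairs $Riu\pm\frac\Delta2w_i$ for $i\in[q]$, together with $R(q+1)u$ if $k$ is odd.

For large $R$, we have $\sep(c)=\Delta$.
Moreover, for any configuration within distance $1$ of $c$, an optimal matching gives the $i$th pair to the columns of ranks $2i-1$ and $2i$ along $u$, since otherwise a swap would improve it.
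Fix a member of the list, and let $e_i$ be the unit vector along the difference of these two columns.
If $|\langle w_i,e_i\rangle|\leq2/\Delta$ for some $i$, then moving the points of the $i$th pair by at most $1$ along $e_i$ creates a tie.
So this member resolves $c$ with probability at most $p^q$, where $p:=\mathbb P\{|\langle w,e\rangle|>2/\Delta\}$.
Hence $Np^q\geq1$, and the claim follows from \eqref{eq:sphere} and $q\geq k/3$.
\end{proof}

For the upper bounds, we turn a random construction that works for each $c$ into a list that works for all $c$.

\begin{lemma}\label{lem:net}
Let $\omega$ be a random parameter in a Euclidean space, and let $A(\omega,c)$ be a semialgebraic condition.
Suppose that for each $\omega$, this condition depends only on the signs of at most $k^3$ polynomials of degree at most $2$ in $c\in\Rdk$.
Then there are at most $Cdk\log k$ parameters such that every $c$ with $\mathbb P\{A(\omega,c)\}\geq1/2$ satisfies the condition for one of them.
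\end{lemma}

\begin{proof}
Any $M\geq v$ quadratics in $v$ variables realize at most $(CM/v)^v$ sign patterns~\cite{PR}.
So if the sets $\{\omega:A(\omega,c)\}$ shatter $s\geq dk$ parameters, then $2^{s}\leq(Ck^3s/(dk))^{dk}$, which gives $s\leq Cdk\log k$.
By the $\varepsilon$-net theorem~\cite{BEHW}, for a family of VC dimension at most $s$, there are $Cs$ points that meet every member of probability at least $1/2$.
\end{proof}

For (b), we make one BalLOT step simulate a random projection tree.
Splitting at a random rank along a random direction appears in~\cite{DS}, and the recursion below is that of quicksort.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
Put $\gamma:=1/(2\sqrt d\,k\log k)<1$, so that $\Delta\geq6/\gamma$.
A \textit{tree} of size $1$ is a leaf.
A tree of size $m>1$ consists of a unit vector $u$ and left and right subtrees of sizes $r$ and $m-r$.
A leaf \textit{splits} any single point.
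A larger tree splits $m$ points if they can be divided into left and right groups that are split by the respective subtrees and satisfy
\[
\langle c_b-c_a,u\rangle>\gamma\|c_b-c_a\|\qquad\text{for all left $a$ and right $b$.}
\]
The initialization of a leaf is the zero vector.
That of a larger tree has columns $\frac\gamma4\mu'_j-\frac u2$ and $\frac\gamma4\mu''_j+\frac u2$, where $\mu'$ and $\mu''$ come from the left and right subtrees.
By induction, all columns have norm at most $1$.

We claim that if a tree splits $c$ and $\sep(c)\geq6/\gamma$, then its initialization resolves $c$.
A right column minus a left column equals $u+e$ with $\|e\|\leq\gamma/2$.
So for $y$ within distance $1$ of $c$, left $a$, and right $b$,
\[
\langle y_b-y_a,u+e\rangle>\frac\gamma2\|c_b-c_a\|-3\geq0 .
\]
Any matching that mixes the two groups can therefore be improved by a swap.
Within each group, the optimal matching is unique by induction, which proves the claim.

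Now draw a tree by choosing $u$ and $r\in[m-1]$ uniformly and independently at each node.
We claim that it fails to split $m$ given distinct points with probability at most $\gamma\sqrt d\,m\log m$.
Order the points along the root direction $u$, and join $a$ to $b$ if $|\langle c_b-c_a,u\rangle|\leq\gamma\|c_b-c_a\|$.
By the triangle inequality, a point that lies between two joined points in this order is joined to one of them.
So the components of this graph are intervals, and the number of ranks $r$ that cut an edge is at most the number of edges.
By \eqref{eq:sphere}, the root fails with probability at most $\binom m2\gamma\sqrt d/(m-1)=\gamma\sqrt d\,m/2$.
By induction, the total failure probability is at most
\[
\gamma\sqrt d\bigg(\frac m2+\frac2{m-1}\sum_{r<m}r\log r\bigg)\leq\gamma\sqrt d\,m\log m .
\]
Here we used $\sum_{r<m}r\log r\leq\binom m2(\log m-\frac12)$, which follows by induction from $\log(1+\frac1m)\geq\frac1{m+1}$.

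For $m=k$, the failure probability is at most $1/2$.
Whether a tree splits $c$ depends only on the signs of $\langle c_b-c_a,u\rangle$ and $\langle c_b-c_a,u\rangle^2-\gamma^2\|c_b-c_a\|^2$ for $a<b$ at its $k-1$ internal nodes.
Lemma~\ref{lem:net} completes the proof.
\end{proof}

For (c), we round the centers along a minimum spanning tree, in the spirit of metric compression~\cite{IW}.
Rounding the \textit{ratios} of consecutive edge lengths removes all dependence on the range of scales.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(c)]
We first show that
\begin{equation}\label{eq:mst}
\log N_\Delta(d,k)\leq Cdk\log(k/\varepsilon).
\end{equation}
Put $\delta:=\varepsilon/(10k^2)$ and $M:=\lceil k/\delta\rceil$, and fix a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points.
Given $c$ with $\sep(c)\geq\Delta$, take a rooted minimum spanning tree with parent map $p$.
Relabel so that the root is $k$ and the edges $w_j:=c_j-c_{p(j)}$ have nondecreasing lengths.
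Round $w_j/\|w_j\|$ to a net point $u_j$, and round $\|w_j\|/\|w_{j+1}\|$ up to $\rho_j\in\{1/M,2/M,\ldots,1\}$.
Define $\mu$ by
\[
\mu_k:=0,\qquad\mu_j-\mu_{p(j)}:=\rho_j\cdots\rho_{k-2}\,u_j,\qquad j\in[k-1],
\]
where an empty product equals $1$.
At most $k^{k-2}(3/\delta)^{d(k-1)}M^{k-2}$ matrices arise in this way, so \eqref{eq:mst} follows once we show that $\mu$ resolves $c$.

Let $y=c+v$ be within distance $1$ of $c$.
Score differences add over disjoint cycles, so it suffices to show $s_{\id}(y)>s_\tau(y)$ for a single cycle $\tau$, say with support $S$.
Let $i$ be the largest edge index in the smallest subtree containing $S$.
Put $L:=\|w_i\|$, $r_a:=\|c_a-c_{\tau(a)}\|$, and $r:=\max_{a\in S}r_a$.
Some step of $\tau$ crosses the cut obtained by deleting edge $i$, so $r\geq L$ by minimality of the tree.

Dilate $\mu$ so that its $i$th edge has length $L$.
For $j\leq i$, its $j$th edge becomes $L\rho_j\cdots\rho_{i-1}u_j$, which is within $L(k/M+\delta)\leq2\delta L$ of $w_j$.
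After a translation, we thus have $\mu_a=c_a+e_a$ with $\|e_a\|\leq2k\delta r$ for all $a\in S$.
Neither operation changes the sign of a score difference.
Since $r_a\geq\Delta>2$ on $S$,
\begin{align*}
s_{\id}(y)-s_\tau(y)
&=\sum_{a\in S}\Big(\tfrac12r_a^2+\langle v_{\tau(a)},c_{\tau(a)}-c_a\rangle+\langle y_a-y_{\tau(a)},e_a\rangle\Big)\\
&\geq\sum_{a\in S}\Big(\tfrac12r_a^2-r_a-2k\delta r(r_a+2)\Big)
\geq\frac\varepsilon2r^2-4k^2\delta r^2>0 .
\end{align*}
This proves \eqref{eq:mst}.

It remains to reduce the dimension.
Put $d':=\lceil C_0(d/\Delta^2+\log k)\rceil$ for a large absolute constant $C_0\geq36$.
If $d'\geq d$, then \eqref{eq:mst} suffices.
Otherwise, let $P$ be a uniformly random $d'\times d$ matrix with orthonormal rows.
By the Johnson--Lindenstrauss lemma~\cite{DG}, each $c$ with $\sep(c)\geq\Delta$ satisfies
$\sep(Pc)\geq\frac12\sqrt{d'/d}\,\sep(c)\geq3$ with probability at least $1/2$.
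Lemma~\ref{lem:net} gives $Cdk\log k$ matrices $P$ such that every such $c$ has $\sep(Pc)\geq3$ for one of them.
Since $P$ is a contraction, $P^T\mu$ resolves $c$ whenever $\mu$ resolves $Pc$.
Hence $N_\Delta(d,k)\leq Cdk\log k\cdot N_3(d',k)$, and we conclude by applying \eqref{eq:mst} in dimension $d'$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The balance constraint allows initializations to be chosen before the data, and we have determined how many are needed, exactly in the plane and nearly so in general.
Three gaps remain.

\medskip
\noindent
\textbf{Higher dimensions.}
For $d,k\geq3$, our bounds on $N(d,k)$ differ by $k-2$.
Is there an analog of the regular polygons that attains $(d-1)(k-1)+1$?

\medskip
\noindent
\textbf{Intermediate separations.}
The bounds in Theorem~\ref{thm:tradeoff} do not match when $\sqrt d\ll\Delta\ll k\sqrt d$.
Is $\log N_\Delta(d,k)$ of order $k\sqrt d/\Delta$ in this range, up to logarithmic factors?

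\medskip
\noindent
\textbf{More iterations.}
Theorem~\ref{thm:steps} requires a prime power, since the convexity argument behind Theorem~\ref{thm:count}(a) is only available for the first step.
Can five fixed initializations recover six well-separated planar clusters if BalLOT runs for several steps?

\end{document}
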